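\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tabularx}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PREF}{\mathrm{PREF}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\ow}{\Rightarrow}
\newcommand{\mut}{\leftrightarrow}
\newcommand{\dep}{\rightsquigarrow}
\newcommand{\PNP}{\mathsf{P}=\mathsf{NP}}
\newcommand{\FW}{\mathsf{FPT}=\mathsf{W}[1]}
\newcommand{\PE}{\textnormal{\textsc{PrefEnum}}}
\newcommand{\problem}[4]{\par\medskip\noindent
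\begin{tabularx}{\textwidth}{@{\hspace{1.5em}}lX}
\multicolumn{2}{@{\hspace{1.5em}}l}{#1}\\
\textbf{Input:} & #2\\
\textbf{#3:} & #4
\end{tabularx}\par\medskip}

\title{Listing preferred extensions: a dichotomy for classes of argumentation frameworks closed under deletion and duplication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the complexity of listing preferred extensions on every class of argumentation frameworks that is closed under deleting arguments, deleting conflicts and duplicating arguments.
The answer depends on three obstructions, which are read in polynomial time from the attacks and from the implicational system of self-defending sets.
If no framework of the class contains one, the first $i$ preferred extensions of a framework with $n$ arguments can be listed in time $i^2\cdot\poly(n)$.
Otherwise there is no output-polynomial algorithm unless $\FW$, and none unless $\PNP$ if the class is also closed under adding self-attacks.
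Under the Strong Exponential Time Hypothesis, the exponent $2$ is optimal for the class of all frameworks without obstruction.
On a subclass that contains every framework with an acyclic implicational system, we obtain polynomial delay and polynomial space.
Finally, we extend the dichotomy to classes in which a bounded number of arguments cannot be duplicated.
\end{abstract}

\section{Introduction}

In Dung's model of argumentation \cite{Dun95}, a debate is a directed graph whose vertices are arguments and whose arcs are attacks.
A set of arguments is admissible if it contains no attack and attacks each of its attackers.
The maximal admissible sets, called preferred extensions, are the most complete positions that can be held in the debate.

Listing them is not possible in output-polynomial time unless $\PNP$ \cite{KPW17,GL19}, so one looks for restrictions that make the task feasible.
Many restrictions say which kinds of arguments may attack which, without limiting the number of arguments of each kind.

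\begin{example}\label{ex:intro}
Suppose that a debate has factual arguments and practical arguments.
Two arguments of the same kind may rebut each other.
A factual argument may attack a practical one, but never the reverse.
Our results show that the preferred extensions of all such debates can be listed with polynomial delay.
If practical arguments may also attack factual ones without being attacked back, the problem becomes intractable.
\end{example}

So far, restrictions have been examined one at a time.
The classical ones are acyclic \cite{Dun95}, symmetric \cite{CDM05} and bipartite frameworks, frameworks of bounded treewidth \cite{Dun07}, and frameworks without even cycles \cite{DB01}.
Kr\"oll, Pichler and Woltran \cite{KPW17} determine the complexity of enumeration under several common restrictions.
Dimopoulos, Magirou and Papadimitriou \cite{DMP97} had already shown that excluding odd cycles does not make enumeration easy.

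Elaroussi, Nourine, Radjef and Vilmin \cite{ENRV22} propose a general way to find new tractable classes.
They describe the self-defending sets by an implicational system, and they put the preferred extensions in bijection with the naive sets of a framework built on the irreducible self-defending sets.
This gives polynomial delay when the irreducible sets are few and can be computed.
However, they can be exponentially many, and a recent theorem of Babin \cite{Bab26} implies that they are hard to list even when the implicational system is acyclic.

In this paper we ask where tractability ends.
We call a class \emph{typed} if it is closed under deleting an argument, deleting the conflict between two arguments, and duplicating an argument.
Acyclic, symmetric, bipartite, $k$-partite, triangle-free and odd-cycle-free frameworks form typed classes, and so do the debates of Example~\ref{ex:intro}.
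Frameworks of bounded treewidth or without even cycles do not, and our classification does not apply to these two restrictions.
We keep the implicational system used in \cite{ENRV22}, but we look at its cycles in place of its irreducible sets.
Our contributions are the following.

\paragraph{1. A dichotomy for all typed classes.} (Sections \ref{sec:typed}, \ref{sec:easy} and \ref{sec:hard}).
We define three obstructions that can be detected in polynomial time.
A single algorithm lists the preferred extensions of all unobstructed frameworks in incremental quadratic time.
Conversely, a typed class that contains even one obstructed framework has no output-polynomial algorithm unless $\FW$.
Thus, if $\mathsf{FPT}\neq\mathsf{W}[1]$, there is a greatest tractable typed class, and membership in it is easy to test.
For two of the obstructions, and for all three if the class is closed under adding self-attacks, it suffices to assume $\mathsf{P}\neq\mathsf{NP}$.
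In the absence of self-attacks, the same dichotomy holds for stable extensions, that is, for kernels of digraphs.
We also reach polynomial delay and space on a subclass containing all frameworks with an acyclic implicational system.

\paragraph{2. Sharpness.} (Section \ref{sec:sharp}).
Under the Strong Exponential Time Hypothesis, the $N$ preferred extensions of an unobstructed framework cannot be listed in time $N^{2-\varepsilon}\cdot\poly(n)$, and in particular not with polynomial delay.
On the other side, one obstructed typed class has a quasi-polynomial algorithm.
This explains why the general theorem uses a parameterized hypothesis.

\paragraph{3. Exceptional arguments.} (Section \ref{sec:marked}).
The dichotomy extends to classes where a bounded number of arguments cannot be duplicated.
For instance, enumeration takes incremental quadratic time on frameworks that become symmetric after one argument is deleted, although acceptance is hard there \cite{OS11}.
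With two deletions it is not output-polynomial unless $\PNP$.

\medskip
We borrow several techniques.
Adding elements to a solution and then repairing it is the method of Tsukiyama \textit{et al.}~\cite{TIAS77} for naive sets, which was generalized in \cite{LLR80,CGMV18}.
Hardness proofs through instances with few trivial solutions appear in \cite{LLR80,DMP97,KSS00}.
The quadratic lower bound splits the variables of a formula in two halves, as in \cite{Wil05}.
Capelli and Strozecki \cite{CS17} had separated the exponents of incremental time, under the Exponential Time Hypothesis, by means of padded problems.
To our knowledge, the obstructions, the algorithm that combines two extensions along a component of the implicational system, and the resulting classification are new.

\section{Background}\label{sec:background}

Frameworks are finite, and classes of frameworks are closed under isomorphism.

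\paragraph{Argumentation frameworks.}
A \emph{framework} is a pair $F=\langle\A,\R\rangle$ with $\R\subseteq\A\times\A$, and $n=|\A|$.
For $S\subseteq\A$, let $S^+$ be the set of arguments attacked by $S$ and $S^-$ the set of its attackers. We write $y^-$ for $\{y\}^-$.
The set $S$ is \emph{conflict-free} if $S\cap S^+=\emptyset$, \emph{self-defending} if $S^-\subseteq S^+$, and \emph{admissible} if it is both.
Maximal conflict-free sets are \emph{naive sets}.
Maximal admissible sets are \emph{preferred extensions}, and they form the family $\PREF(F)$.
A set $S$ is a \emph{stable extension} if $S=\A\setminus S^+$.
A framework is \emph{bipartite} if $\A$ is the union of two conflict-free sets.

Unions of self-defending sets are self-defending.
We will often use the following consequence: \emph{the union of two distinct preferred extensions is never conflict-free}.

Let $x$ and $y$ be distinct arguments.
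We write $x\mut y$ if they attack each other (a \emph{mutual attack}), and $y\ow x$ if $y$ attacks $x$ but $x$ does not attack $y$ (a \emph{one-way attack}).
In both cases $x$ and $y$ are \emph{adjacent}.
A \emph{one-way cycle} is a cycle $x_1\ow x_2\ow\dots\ow x_\ell\ow x_1$. It has $\ell\geq3$.
We put
\[
L=\{x\in\A\mid(x,x)\notin\R\},\qquad M(S)=\{y\in\A\mid y\mut x\text{ for some }x\in S\}.
\]
The next lemma is a standard argument from kernel theory.

\begin{lemma}\label{lem:coherent}
Let $F$ have no self-attack. If $F$ is bipartite or has no one-way cycle, then its preferred extensions are exactly its stable extensions.
\end{lemma}

\begin{proof}
Stable extensions are always preferred \cite{Dun95}.
Let $P$ be preferred and suppose that $X=\A\setminus(P\cup P^+)$ is non-empty.
There is no attack between $P$ and $X$, and $P$ attacks every argument outside $P\cup X$.
So it suffices, for a contradiction, to find a non-empty admissible set $T$ of the framework induced by $X$, since $P\cup T$ is then admissible.

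If some $x\in X$ has no one-way attacker in $X$, take $T=\{x\}$.
Otherwise $F$ has a one-way cycle, so it is bipartite.
Then every member of $X$ is attacked from the other side of $X$, and we take for $T$ one side of $X$.
\end{proof}

\paragraph{Implicational systems and dependencies.}
An argument defends itself against mutual attacks.
Hence a set $S\subseteq L$ is self-defending if and only if
\begin{equation}\label{eq:sd}
S\cap y^-\neq\emptyset\quad\text{whenever }x\in S\text{ and }y\ow x.
\end{equation}
In other words, the complement of $S$ is closed for the implicational system $\Sigma=\{y^-\rightarrow x\mid y\ow x\}$ of \cite{ENR21,ENRV22}.
Every $X\subseteq L$ has a greatest self-defending subset $X^\circ$.
It is computed in polynomial time by repeatedly removing an argument $x$ that violates \eqref{eq:sd}.

For $x,z\in L$ we write $x\dep z$ if there is $y\in\A$ with $y\ow x$ and $z\in y^-$, that is, if $z$ occurs in a premise of $\Sigma$ with conclusion $x$.
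These arcs form the \emph{dependency graph} of $F$, on the vertex set $L$. It has no loops.
The word \emph{reachable} always refers to this graph.
Its strongly connected components are the \emph{blocks} of $F$.
A block with at least two elements is \emph{circular}, and so are its elements.
From \eqref{eq:sd} we get the following lemma at once.

\begin{lemma}\label{lem:restrict}
Let $S$ be admissible and $T\subseteq S$. If no arc of the dependency graph goes from $T$ to $S\setminus T$, then $T$ is admissible.
\end{lemma}

\paragraph{Enumeration complexity.}
An algorithm listing $N$ solutions is \emph{output-polynomial} if it runs in time $\poly(n+N)$.
It has \emph{polynomial delay} if it spends $\poly(n)$ time before the first output, between outputs, and after the last one \cite{JYP88}.
It runs in \emph{incremental quadratic time} if, for every $i\geq1$, within $i^2\cdot\poly(n)$ steps it has output $i$ solutions or has output all of them and stopped.

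The Strong Exponential Time Hypothesis (SETH) \cite{IP01} states that for every $\delta>0$ there is $r$ such that $r$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\delta)\nu})$.
Our other lower bounds start from the next problem.

\problem{Independent transversal (\textsc{IT})}{A graph $G=(V,E)$ and a partition of $V$ into non-empty cliques $V_1,\dots,V_k$.}{Question}{\textit{Is there an independent set meeting every $V_i$?}}

This is the complemented form of \textsc{Multicolored Clique}. It is $\mathsf{NP}$-complete, and $\mathsf{W}[1]$-hard with parameter $k$ \cite{FHRV09}.

\section{Typed classes and their obstructions}\label{sec:typed}

In this section, we define the classes and the obstructions, and we state the dichotomy.

To \emph{delete the conflict} between two distinct arguments is to remove all attacks between them.
To \emph{duplicate} $x$ is to add an argument $x'$ that has the same attackers and targets as $x$ in $\A\setminus\{x\}$, is not adjacent to $x$, and attacks itself if and only if $x$ does.

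\begin{definition}
A class of frameworks is \emph{typed} if it is closed under deleting arguments, deleting conflicts and duplicating arguments.
\end{definition}

A \emph{typing} of $F$ by a framework $H$ is a map $\tau$ from the arguments of $F$ to those of $H$ that preserves $\ow$ and $\mut$, and such that $x$ attacks itself if and only if $\tau(x)$ does.
We call $x$ a \emph{copy} of $\tau(x)$.
Each of the three operations turns $H$ into a framework typed by $H$.
Conversely, a framework typed by $H$ is obtained from $H$ by making enough duplicates and then deleting the surplus arguments and conflicts.
So a class is typed if and only if it contains every framework typed by one of its members.
For such a class $\CC$ we consider the following problem.

\problem{Preferred extensions enumeration ($\PE(\CC)$)}{A framework $F\in\CC$.}{Output}{The family $\PREF(F)$.}

\begin{definition}\label{def:obstruction}
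An \emph{obstruction} in a framework is one of the following:
\begin{itemize}\itemsep0em
\item[\textnormal{(O1)}] a one-way cycle contained in $L$;
\item[\textnormal{(O2)}] a mutual attack $x\mut x'$ between two circular arguments;
\item[\textnormal{(O3)}] a mutual attack $x\mut x'$ where $x$ is circular and $x'$ is reachable from $x$.
\end{itemize}
A framework is \emph{obstructed} if it contains an obstruction, and \emph{unobstructed} otherwise.
\end{definition}

Obstructions are found in polynomial time by graph searches.
Going backwards along a one-way cycle in $L$, two steps at a time, gives a cycle of dependencies.
Hence a framework whose dependency graph is acyclic is unobstructed.
This covers acyclic frameworks, symmetric frameworks and the first class of Example~\ref{ex:intro}.

\begin{example}[Running example]\label{ex:running}
Let $H_0$ have the ten arguments $h_s,t_s,a_s,u_s,y_s$ for $s\in\{1,2\}$, with
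\[
h_s\mut t_s,\quad t_s\ow a_s,\quad a_s\mut u_s,\quad a_s\ow y_s,\quad u_{3-s}\ow y_s,\quad y_s\ow h_s.
\]
It is bipartite, and one side is $\{h_1,a_1,t_2,u_2,y_2\}$.
The arcs of its dependency graph go from $a_s$ to $h_s$, from $h_s$ to $a_s$ and $u_{3-s}$, and from $y_s$ to $t_s$, $u_s$ and $a_{3-s}$.
The circular blocks are $\{h_1,a_1\}$ and $\{h_2,a_2\}$.
We have $M(\{h_s,a_s\})=\{t_s,u_s\}$, and these two arguments are neither circular nor reachable from $\{h_s,a_s\}$.
As there is no one-way cycle, $H_0$ is unobstructed.
\end{example}

\begin{example}\label{ex:obstructed}
Let $H_1$ have the arguments $e,t,y,a,b$, with
\[
e\mut t,\quad t\ow a,\quad y\ow e,\quad a\mut y,\quad b\mut y,\quad a\mut b.
\]
Then $a\dep e\dep a$ and $e\dep b$, so $a\mut b$ is an obstruction \textnormal{(O3)}.
Let $H_2$ be $H_1$ with the additional attack $t\ow b$. There $b$ is circular too, and $a\mut b$ is an obstruction \textnormal{(O2)}.
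\end{example}

A typing maps dependency arcs to dependency arcs, and hence obstructions to obstructions.
So the unobstructed frameworks form a typed class.
Our main theorem says that it contains every tractable typed class, unless $\FW$.

\begin{theorem}\label{thm:main}
Let $\CC$ be a typed class.
\begin{itemize}\itemsep0em
\item[\textnormal{(i)}] If all members of $\CC$ are unobstructed, then $\PE(\CC)$ can be solved in incremental quadratic time.
\item[\textnormal{(ii)}] If some member of $\CC$ is obstructed, then $\PE(\CC)$ has no output-polynomial algorithm unless $\FW$. If moreover the obstruction is \textnormal{(O1)} or \textnormal{(O2)}, or $\CC$ is closed under adding self-attacks, it has none unless $\PNP$.
\end{itemize}
\end{theorem}

The two parts are proved in the next two sections.

\section{Unobstructed argumentation frameworks}\label{sec:easy}

In this section, we give the algorithms.
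We first show that, in the absence of (O1), only mutual attacks need to be checked.

\begin{lemma}\label{lem:mutual}
Suppose that $F$ has no obstruction \textnormal{(O1)}. If $X\subseteq L$ contains no mutual attack, then $X^\circ$ is admissible.
\end{lemma}

\begin{proof}
Suppose that $X^\circ$ contains an attack. It is a one-way attack $x_1\ow x_0$.
By \eqref{eq:sd}, some $x_2\in X^\circ$ attacks $x_1$, and this attack is again one-way.
Repeating the argument yields a one-way cycle in $L$, a contradiction.
\end{proof}

Suppose that $F$ has no obstruction (O1).
For an admissible set $Q$ and a set $K\subseteq L$ without mutual attacks, we define
\[
Q*K=\bigl((Q\setminus M(K))\cup K\bigr)^\circ .
\]
This set is admissible by Lemma~\ref{lem:mutual}.
Moreover, for every admissible set $S$,
\begin{equation}\label{eq:move}
\text{if }S\subseteq Q\cup K\text{ and }S\cap M(K)=\emptyset,\text{ then }S\subseteq Q*K.
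\end{equation}
Next we extend admissible sets to maximal ones.

\begin{lemma}\label{lem:ext}
Suppose that $F$ has no obstruction \textnormal{(O1)} or \textnormal{(O2)}, and let $X$ be a union of blocks.
Given an admissible set $S\subseteq X$, one can compute in polynomial time a maximal admissible subset $\ext_X(S)$ of $X$ that contains $S$.
\end{lemma}

\begin{proof}
No block contains a mutual attack, since there is no obstruction (O2).
So for each block $B\subseteq X$, the set $S_B=(S\cup(B\setminus M(S)))^\circ$ is admissible by Lemma~\ref{lem:mutual}, and it contains $S$.
As long as $S_B\neq S$ for some block $B\subseteq X$, we replace $S$ by $S_B$ for the first such block.

Suppose that the final set $S$ is strictly contained in an admissible set $T\subseteq X$.
Among the blocks meeting $T\setminus S$, choose a block $B$ from which no other one is reachable.
We claim that $S\cup(T\cap B)$ satisfies \eqref{eq:sd}.
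This is clear for $x\in S$.
If $x\in T\cap B$ and $y\ow x$, some $z\in T$ attacks $y$.
Then $x\dep z$, so $z\in S\cup B$ by the choice of $B$, which proves the claim.
Since $T\cap M(S)=\emptyset$, we get $S\cup(T\cap B)\subseteq S_B$. Thus $S_B\neq S$, a contradiction.
\end{proof}

We write $\ext$ for $\ext_L$. Its values are preferred extensions.
The next lemma is the heart of the algorithm: every preferred extension can be reached by moving part of a single block from one known extension into another, or by inserting a whole block.

\begin{lemma}\label{lem:saturation}
Let $F$ be unobstructed and let $\mathcal{P}\subseteq\PREF(F)$ be non-empty.
Suppose that for all $Q,Q'\in\mathcal{P}$ and every block $B$,
\[
\ext(Q*B)\in\mathcal{P}\qquad\text{and}\qquad\ext\bigl(Q*(Q'\cap B)\bigr)\in\mathcal{P}.
\]
Then $\mathcal{P}=\PREF(F)$.
\end{lemma}

\begin{proof}
It suffices to show that every admissible set lies in a member of $\mathcal{P}$.
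Let $S$ be an inclusion-wise minimal counterexample. It is non-empty.
Call a block \emph{top} if it meets $S$ and is not reachable from any other block meeting $S$.
Every block meeting $S$ is top or is reachable from a top block.
If $B$ is top, then $S\setminus B$ is admissible by Lemma~\ref{lem:restrict}.
By minimality, it lies in some $Q_B\in\mathcal{P}$.
We distinguish three cases.

\emph{Some top block $B$ is a singleton.}
Then $B\subseteq S$, so $S\cap M(B)=\emptyset$.
By \eqref{eq:move}, $S\subseteq Q_B*B$.

\emph{There is only one top block $B$, and it is circular.}
Then every member of $S$ is reachable from every member of $B$.
Since there is no obstruction (O3), we have $S\cap M(B)=\emptyset$.
Again $S\subseteq Q_B*B$.

\emph{There are two distinct circular top blocks $B$ and $B'$.}
Let $K=Q_{B'}\cap B$.
We have $S\cap B\subseteq S\setminus B'\subseteq Q_{B'}$, hence $S\subseteq Q_B\cup K$.
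There is no attack between $K$ and $S\setminus B'$, because both lie in $Q_{B'}$.
There is no mutual attack between $K$ and $S\cap B'$, because there is no obstruction (O2).
Hence $S\cap M(K)=\emptyset$, and $S\subseteq Q_B*K$ by \eqref{eq:move}.

In each case, applying $\ext$ gives a member of $\mathcal{P}$ containing $S$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\,(i)]
We maintain a list $Q_1,Q_2,\dots$ of distinct preferred extensions, starting from $Q_1=\ext(\emptyset)$.
Each set is output when it enters the list, and the sets are processed in order.
To process $Q_j$, we compute
\[
\ext(Q_j*B),\qquad\ext\bigl(Q_j*(Q_{j'}\cap B)\bigr),\qquad\ext\bigl(Q_{j'}*(Q_j\cap B)\bigr)
\]
for all blocks $B$ and all $j'\leq j$, and we append those that are new.
Membership in the list is tested with a trie.
Once every set has been processed, the list equals $\PREF(F)$ by Lemma~\ref{lem:saturation}.
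Processing $Q_j$ takes time $j\cdot\poly(n)$.
While fewer than $i$ sets have been output, only indices $j<i$ are processed, so at most $i^2\cdot\poly(n)$ steps have been made.
\end{proof}

A suitable order on the blocks makes it unnecessary to combine two extensions.

\begin{definition}
A framework without obstruction \textnormal{(O1)} is \emph{ordered} if its blocks can be numbered $B_1,\dots,B_s$ so that, with $D_j=B_1\cup\dots\cup B_j$, every dependency arc starting in $B_j$ ends in $D_j$, and $M(B_j)\cap D_j=\emptyset$ whenever $B_j$ is circular.
\end{definition}

Ordered frameworks are unobstructed, and a numbering is found by topological sorting.
Every framework with an acyclic dependency graph is ordered.

\begin{theorem}\label{thm:delay}
The preferred extensions of an ordered framework can be listed with polynomial delay and polynomial space.
\end{theorem}

\begin{proof}
We follow the scheme of \cite{TIAS77}.
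Let $\mathcal{P}_j$ be the family of maximal admissible subsets of $D_j$, so that $\mathcal{P}_0=\{\emptyset\}$ and $\mathcal{P}_s=\PREF(F)$.
For $P\in\mathcal{P}_j$ with $j\geq1$, the set $P\cap D_{j-1}$ is admissible by Lemma~\ref{lem:restrict}.
Define the parent of $P$ to be $Q=\ext_{D_{j-1}}(P\cap D_{j-1})$.
This gives a tree whose $j$-th level is $\mathcal{P}_j$.

If $P\cap B_j=\emptyset$, then $P=Q$ by maximality.
Otherwise $P\cap M(B_j)=\emptyset$, either because $B_j$ is a singleton contained in $P$, or because $B_j$ is circular.
Then $P=Q*B_j$ by \eqref{eq:move} and maximality.
So the only possible children of $Q$ are $Q$ and $Q*B_j$, and both candidates can be tested in polynomial time by Lemma~\ref{lem:ext}.

Every $Q\in\mathcal{P}_{j-1}$ has a child, since any $P\in\mathcal{P}_j$ containing $Q$ satisfies $P\cap D_{j-1}=Q$.
Hence all leaves have depth $s\leq n$, and a depth-first traversal has the required delay and space.
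\end{proof}

\begin{remark}
When the dependency graph is acyclic, the admissible sets form a strongly accessible set system, which is the setting of \cite{CGMV18}.
Even in this case, Theorem~\ref{thm:delay} cannot be obtained by first computing the irreducible self-defending sets.
Indeed, take any acyclic implicational system, and for each implication $X\rightarrow x$ add an argument $y$ with $y\ow x$ and $y\mut z$ for all $z\in X$.
The resulting framework has an acyclic dependency graph.
Its irreducible self-defending sets are the new singletons and the complements, in the original ground set, of the meet-irreducible closed sets.
The latter cannot be listed in output-polynomial time unless $\PNP$ \cite[Corollary 7.4]{Bab26}.
\end{remark}

\section{Obstructed argumentation frameworks}\label{sec:hard}

In this section, we fix an obstructed framework $H$ and encode instances $(G,V_1,\dots,V_k)$ of \textsc{IT} in frameworks typed by $H$.
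In each encoding, negative instances have few preferred extensions.
We begin with one-way cycles. Hardness for digraphs without odd cycles is known \cite{DMP97}, but we need it for copies of one prescribed cycle.

\begin{lemma}\label{lem:O1}
If $H$ contains \textnormal{(O1)}, one can build in polynomial time a bipartite framework typed by $H$ that has one preferred extension for each independent transversal, and at most two others.
\end{lemma}

\begin{proof}
Let $\ell$ be the length of the cycle.
The framework has layers $0,\dots,2\ell-1$, and all attacks are one-way and go from a layer to the next one modulo $2\ell$.
In the following list, $v$ ranges over $V$.
\begin{itemize}\itemsep0em
\item Layer $1$ contains $p_v$, attacked by $a_v$. For each $i\leq k$ it also contains $m_i$, attacked by all $a_v$ with $v\in V_i$.
\item Layer $2$ contains $c_v$, attacked by $p_v$ and by $m_1,\dots,m_k$. For each edge $uv\in E$ it also contains $c_{uv}$, attacked by $p_u$ and $p_v$.
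\item Layer $3$ contains $d_{v,3}$, attacked by $c_v$ and by all $c_e$ with $e\in E$.
\item Layer $j$, for $4\leq j\leq2\ell-1$, contains $d_{v,j}$, attacked by $d_{v,j-1}$.
\item Layer $0$ contains $a_v$, attacked by $d_{v,2\ell-1}$.
\end{itemize}
Reducing layer numbers modulo $\ell$ gives a typing by $H$, and reducing them modulo $2$ gives a bipartition.
By Lemma~\ref{lem:coherent}, the preferred extensions are the stable ones.

A stable extension $P$ is determined, layer by layer, by $X=\{v\mid a_v\in P\}$.
We have $c_v\in P$ if and only if $v\in X$ and $X$ meets every $V_i$.
We have $c_{uv}\in P$ if and only if $u,v\in X$.
Therefore $d_{v,3}\notin P$ if and only if $v\in g(X)$, where
\[
g(X)=\begin{cases}V&\text{if $X$ contains an edge},\\ X&\text{if $X$ is an independent transversal},\\ \emptyset&\text{otherwise.}\end{cases}
\]
The path from $d_{v,3}$ to $a_v$ has odd length, so the stable extensions correspond to the sets $X$ with $g(X)=X$.
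These are the independent transversals, the empty set, and possibly $V$.
\end{proof}

For the other two obstructions we unfold walks of the dependency graph of $H$.
Let $x_0\dep x_1\dep\dots\dep x_p$ be such a walk, with $p\geq1$.
For each $j\geq1$, choose $y_j$ with $y_j\ow x_{j-1}$ and $x_j\in y_j^-$.
Let $X_0$ be a set of copies of $x_0$, and let $X_p=\{c_v\mid v\in V\}$ be a set of copies of $x_p$.
If the walk is closed, then $p\geq2$ and we allow $X_p=X_0$.
A \emph{chain} from $X_0$ to $X_p$ consists of the following new arguments:
\begin{itemize}\itemsep0em
\item for $1\leq j<p$, one copy $x'_j$ of $x_j$, called a \emph{link}. We put $X_j=\{x'_j\}$;
\item for $1\leq j<p$, one copy $y'_j$ of $y_j$, and $k$ copies $y'_{p,1},\dots,y'_{p,k}$ of $y_p$. These are the \emph{guards}.
\end{itemize}
Each guard of index $j$ has a one-way attack on every member of $X_{j-1}$.
The guard $y'_j$ is attacked by $x'_j$, and the guard $y'_{p,i}$ is attacked by all $c_v$ with $v\in V_i$.
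These last attacks are one-way or mutual, as in $H$.

Say that a set \emph{covers} $X_p$ if, for each $i$, it contains some $c_v$ with $v\in V_i$.
In our constructions a guard has no further attackers, except possibly itself.
By \eqref{eq:sd} we then have:
\begin{itemize}\itemsep0em
\item[(C1)] an admissible set that meets some $X_j$ with $j<p$ contains all later links and covers $X_p$;
\item[(C2)] a set that contains all links and covers $X_p$ attacks all guards of the chain.
\end{itemize}

Now let $x\mut x'$ be an obstruction (O2) or (O3) of $H$.
Take copies $V^a=\{a_v\mid v\in V\}$ of $x$ and copies $V^b=\{b_v\mid v\in V\}$ of $x'$.
For each edge $uv\in E$, put $a_u\mut b_v$ and $a_v\mut b_u$.
Add a \emph{first chain} from $V^a$ to $V^a$, along a closed walk through $x$.
Add a \emph{second chain} as follows:
\begin{itemize}\itemsep0em
\item for (O2), from $V^b$ to $V^b$, along a closed walk through $x'$;
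\item for (O3), from $V^a$ to $V^b$, along a walk from $x$ to $x'$.
\end{itemize}
The resulting framework $F_G$ is typed by $H$, is built in polynomial time, and has $2k+O(1)$ guards.

\begin{lemma}\label{lem:O23}
The instance is positive if and only if some preferred extension of $F_G$ meets both $V^a$ and $V^b$.
If it is negative, then $F_G$ has at most $3$ preferred extensions in case \textnormal{(O2)}, and at most $2^\gamma$ in case \textnormal{(O3)}, where $\gamma$ is the number of guards that do not attack themselves.
This holds whichever guards are self-attacking.
\end{lemma}

\begin{proof}
Let $T$ be an independent transversal.
The set formed by $\{a_v,b_v\mid v\in T\}$ and all links is conflict-free.
Its one-way attackers are guards, which it attacks by (C2).
So it is admissible, and it extends to a preferred extension.

Conversely, let an admissible set meet $V^a$ and $V^b$.
By (C1) it covers both, so it contains $a_{u_i}$ and $b_{v_i}$ with $u_i,v_i\in V_i$, for each $i$.
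No pair $u_iv_j$ is an edge.
As $V_i$ is a clique, $u_i=v_i$.
Hence $\{u_1,\dots,u_k\}$ is an independent transversal.

Now let the instance be negative and let $P$ be a preferred extension.
Consider case (O2).
If $P$ meets neither $V^a$ nor $V^b$, it contains no link by (C1).
So it lies in the set of guards that do not attack themselves, which is conflict-free.
Suppose that $P$ meets $V^a$ but not $V^b$.
By (C1) and (C2), it contains no link of the second chain and no guard of the first.
Remove these arguments from $F_G$, together with $V^b$ and the self-attacking guards.
What remains is conflict-free, since a remaining guard is adjacent only to members of $V^b$ and to links of the second chain.
The situation where $P$ meets only $V^b$ is symmetric.
Thus $P$ lies in one of three fixed conflict-free sets, and each of them contains at most one preferred extension.

In case (O3), an admissible set meeting $V^a$ also meets $V^b$ by (C1). So $P\cap V^a=\emptyset$.
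Every attack outside $V^a$ involves a guard.
If two preferred extensions contain the same guards, any attack within their union therefore lies within one of them.
So their union is conflict-free, and they are equal.
This gives the bound $2^\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\,(ii)]
Let $H\in\CC$ be obstructed, and suppose that $\PE(\CC)$ is solved in at most $c(n+N)^c$ steps.
Given an instance of \textsc{IT}, build the framework of Lemma~\ref{lem:O1} or Lemma~\ref{lem:O23}. It belongs to $\CC$.
Let $\beta$ be the bound given by the lemma for negative instances, and run the algorithm for $c(n+\beta)^c$ steps.
If it has not stopped, the instance is positive.
If it has stopped, we read the answer from its output.

For (O1) and (O2) we have $\beta\leq3$, so $\PNP$.
For (O3) we have $\beta\leq2^{2k+O(1)}$. Then \textsc{IT} is solved in time $2^{O(k)}\cdot\poly(|V|)$, and $\FW$.
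If $\CC$ is closed under adding self-attacks, we make all guards self-attacking. Then $\beta=1$ in case (O3), and $\PNP$.
\end{proof}

The stable extensions of a framework are the kernels of the reversed digraph, so we also obtain a dichotomy for kernels.

\begin{corollary}\label{cor:kernel}
For typed classes of frameworks without self-attacks, Theorem~\ref{thm:main} also holds for the enumeration of stable extensions.
\end{corollary}

\begin{proof}
If no member of the class contains (O1), the two problems coincide by Lemma~\ref{lem:coherent}.
Otherwise, they coincide on the bipartite instances of Lemma~\ref{lem:O1}.
\end{proof}

\section{Sharpness of the dichotomy}\label{sec:sharp}

In this section, we examine two features of Theorem~\ref{thm:main}: the quadratic running time and the parameterized hypothesis.
The algorithm of Section~\ref{sec:easy} looks at all pairs of known extensions. Under SETH this cost cannot be avoided, even for the ten types of the running example.

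\begin{theorem}\label{thm:seth}
Assume SETH and let $0<\varepsilon<1$.
No algorithm lists the $N$ preferred extensions of every framework typed by $H_0$ in time $N^{2-\varepsilon}\cdot\poly(n)$.
These frameworks are unobstructed, bipartite and without self-attacks.
\end{theorem}

\begin{proof}
Fix an integer $g\geq4/\varepsilon$ and put $d=2^g$.
Let $\varphi$ be an $r$-CNF formula on $\nu$ variables.
After padding, split the variables into $2m$ groups of size $g$, where $m=\lceil\nu/(2g)\rceil$.
Split the groups into two sets $I_1$ and $I_2$ of size $m$.
An assignment is then a map $\sigma$ from $I_1\cup I_2$ to $\{1,\dots,d\}$.
A \emph{nogood} of a clause is an assignment $\eta$ of the groups met by the clause that falsifies it.
Each clause has at most $d^r$ nogoods, and $\sigma$ satisfies $\varphi$ if and only if it extends no nogood.

For $s\in\{1,2\}$, create arguments $h_s\mut t_s$.
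For $i\in I_s$ and $1\leq c\leq d$, create arguments $a_{i,c}\mut u_{i,c}$, with $t_s\ow a_{i,c}$.
By ``$h_s$ requires $Z$'' we mean that we add a new argument $y$ with $y\ow h_s$ and $z\ow y$ for all $z\in Z$.
Every admissible set containing $h_s$ must then meet $Z$.
We impose three kinds of requirements:
\begin{itemize}\itemsep0em
\item[(R1)] $h_s$ requires $\{a_{i,c},a_{i,c'}\}$, for all $i\in I_s$ and $c\neq c'$;
\item[(R2)] $h_2$ requires $\{u_{i,1},\dots,u_{i,d}\}$, for all $i\in I_1$;
\item[(R3)] for each nogood $\eta$, with domain $J$, the argument $h_1$ requires
\[
\{a_{i,\eta(i)}\mid i\in J\cap I_1\}\cup\{u_{i,c}\mid i\in J\cap I_2,\ c\neq\eta(i)\}.
\]
\end{itemize}
For fixed $r$ and $g$ this framework has size $\poly(\nu)$, and it is typed by $H_0$.

If $\sigma$ satisfies $\varphi$, consider the set formed by $h_1$, $h_2$, all $u_{i,\sigma(i)}$, and all $a_{i,c}$ with $c\neq\sigma(i)$.
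It is conflict-free, attacks $t_1$ and $t_2$, and meets every required set. So it is admissible.

Conversely, let $S$ be admissible with $h_1,h_2\in S$.
By (R1), for each group $i$ there is at most one $c$ with $u_{i,c}\in S$.
Let $\sigma(i)$ be this value if it exists, and an arbitrary value otherwise.
By (R2) it exists for all $i\in I_1$.
Let $\eta$ be a nogood.
By (R3), either $a_{i,\eta(i)}\in S$ for some $i\in I_1$, and then $u_{i,\eta(i)}\notin S$, or $u_{i,c}\in S$ for some $i\in I_2$ and $c\neq\eta(i)$.
In both cases $\sigma(i)\neq\eta(i)$.
Hence $\varphi$ is satisfiable if and only if some preferred extension contains $h_1$ and $h_2$.

We now count the preferred extensions $P$. They are stable by Lemma~\ref{lem:coherent}.
Deleting $h_1$, $h_2$ and all $u_{i,c}$ leaves an acyclic framework, so $P$ is determined by which of these arguments it contains.
If $h_s\notin P$, then $t_s\in P$. In that case $P$ contains no $a_{i,c}$ and every $u_{i,c}$ with $i\in I_s$.
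If $h_s\in P$, then $P$ contains at most one $u_{i,c}$ for each $i\in I_s$, which leaves $(d+1)^m$ possibilities.
So if $\varphi$ is unsatisfiable,
\[
N\leq1+2(d+1)^m=O\bigl(2^{(1+1/g)\nu/2}\bigr).
\]
Run the supposed algorithm for the time allowed by this bound, as in the proof of Theorem~\ref{thm:main}\,(ii).
This decides $\varphi$ in time
\[
2^{(1-\varepsilon/2)(1+1/g)\nu}\cdot\poly(\nu)\leq2^{(1-\varepsilon/4)\nu}\cdot\poly(\nu).
\]
Since $r$ is arbitrary, SETH fails.
\end{proof}

We turn to the hypothesis.
Let $\mathcal{Q}$ be the class of frameworks without self-attacks in which the set $Y$ of sources of one-way attacks is conflict-free, and so is the set $W$ of their targets.
This class is typed and contains $H_1$ from Example~\ref{ex:obstructed}, so it falls on the hard side of the dichotomy.
By the next proposition, a reduction from an $\mathsf{NP}$-hard problem to $\mathcal{Q}$, with polynomially many extensions in negative instances, would place $\mathsf{NP}$ in quasi-polynomial time.

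\begin{proposition}\label{prop:quasi}
The $N$ preferred extensions of a framework in $\mathcal{Q}$ can be listed in time $n^{\log_2N+O(1)}$.
\end{proposition}

\begin{proof}
As $Y$ is conflict-free, $Y\cap W=\emptyset$, so there is no obstruction (O1).
Circular arguments lie in $W$, so there is no obstruction (O2).
Thus $*$ and $\ext$ are available.

The framework induced by $\A\setminus W$ is symmetric.
Its naive sets are admissible in $F$ and conflict pairwise, so their number $N_0$ is at most $N$.
We compute $N_0$ with the algorithm of \cite{TIAS77}.
For each conflict-free $T\subseteq\A\setminus W$ with $|T|\leq\log_2N_0$, we put $\ext\bigl((T\cup(W\setminus M(T)))^\circ\bigr)$ in a list.
Then we close the list under the maps $Q\mapsto\ext(Q*\{v\})$ for $v\in\A$.
This takes the stated time.

Suppose that some admissible set lies in no listed set, and let $S$ be a minimal one.
Put $T=S\setminus W$.
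By \eqref{eq:move} and minimality, $S\setminus\{v\}$ is not admissible for any $v\in T$.
So for each $v\in T$ there is $y_v\in Y$ with $y_v^-\cap S=\{v\}$.
The sets $T$ and $Y$ are conflict-free, and all attacks outside $W$ are mutual.
Hence the pairs $v\mut y_v$ form an induced matching in $\A\setminus W$.
The $2^{|T|}$ ways to choose one end of each pair extend to distinct naive sets, so $|T|\leq\log_2N_0$.
But then $S\subseteq(T\cup(W\setminus M(T)))^\circ$ lies in a listed set, a contradiction.
\end{proof}

\section{Classes with exceptional arguments}\label{sec:marked}

In this section, we exempt a bounded number of arguments from duplication.
This covers the frameworks that enter a given typed class after a bounded number of deletions, as in the backdoor approach of \cite{OS11}.

\begin{definition}
Let $q\geq0$ be fixed.
A \emph{$q$-typed class} is a class of pairs $(F,U)$, where $U$ is a set of at most $q$ arguments of $F$, that is closed under deleting arguments, deleting conflicts and duplicating arguments outside $U$. Duplicates are not added to $U$.
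\end{definition}

In the enumeration problem for such a class, only $F$ is given.
The idea is to guess which members of $U$ are accepted, and by whom the others are attacked.

A \emph{pinning} of $(F,U)$ is a pair $\pi=(U_0,f)$.
Here $U_0\subseteq U$, and $f$ is a partial map on $U\setminus U_0$ with $f(y)\in y^-$.
We require the set $Z=U_0\cup\operatorname{im}f$ to be conflict-free and to satisfy $Z\cap U=U_0$.
The framework $F_\pi$ is obtained from $F$ by two rules:
\begin{itemize}\itemsep0em
\item[] \textbf{Rule 1:} add a self-attack to every argument that is in $U\setminus U_0$ or is adjacent in $F$ to a member of $Z$.
\item[] \textbf{Rule 2:} for each $y\in U\setminus U_0$, delete the conflict between $y$ and each of its attackers other than $y$ and, if it is defined, $f(y)$.
\end{itemize}

\begin{lemma}\label{lem:pin}
Every admissible set of $F_\pi$ is admissible in $F$.
Conversely, if $S\subseteq T$ are admissible in $F$, then both are admissible in $F_\pi$ for some pinning $\pi$ of $(F,U)$.
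\end{lemma}

\begin{proof}
Let $S$ be admissible in $F_\pi$.
It avoids $U\setminus U_0$, and every deleted conflict has an end there. So $S$ is conflict-free in $F$.
If $y\ow x$ in $F$ and $x\in S$, then Rule 2 keeps this attack, because $x\notin U\setminus U_0$ and $x$ does not attack $y$.
So $S$ attacks $y$ in $F_\pi$, and hence in $F$.

For the converse, let $U_0=T\cap U$.
For $y\in U\cap T^+$, choose $f(y)\in T\cap y^-$, taking it in $S$ whenever possible.
This is a pinning with $Z\subseteq T$, and Rule 1 affects no member of $T$.
Each of $S$ and $T$ attacks the same arguments in $F_\pi$ as in $F$, and has no new attacker.
So both remain admissible.
\end{proof}

\begin{theorem}\label{thm:marked}
Let $\CC$ be a $q$-typed class.
If $F_\pi$ is unobstructed for every $(F,U)\in\CC$ and every pinning $\pi$ of $(F,U)$, then $\PE(\CC)$ can be solved in incremental quadratic time.
Otherwise it has no output-polynomial algorithm unless $\FW$, and none unless $\PNP$ if some $F_\pi$ contains \textnormal{(O1)} or \textnormal{(O2)}.
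\end{theorem}

\begin{proof}
We start with the algorithm.
Given $F$, we try all sets $U$ of size at most $q$ and all their pinnings, and we retain the frameworks $F_\pi$ that are unobstructed.
There are $n^{O(q)}$ of them.
For at least one $U$, all pinnings are retained.

We can extend an admissible set $S$ of $F$ to a preferred extension in polynomial time.
As long as $S$ is admissible but not preferred in a retained $F_\pi$, we enlarge it there using Lemma~\ref{lem:ext}.
By Lemma~\ref{lem:pin}, the final set is preferred in $F$.

Now run the algorithm of Theorem~\ref{thm:main}\,(i) on each retained $F_\pi$ in turn.
Extend each set it produces to a preferred extension of $F$, and output the result if it is new.
By Lemma~\ref{lem:pin}, every preferred extension of $F$ is preferred in a retained $F_\pi$, so it is found.
Two distinct preferred extensions of one $F_\pi$ conflict in $F$, so they are extended to distinct sets.
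Therefore, while fewer than $i$ sets have been output, each run has produced at most $i$ sets.
The time spent is then at most $i^2\cdot n^{O(q+1)}$.

For the lower bound, let $(H,U)\in\CC$ and let $H_\pi$ be obstructed.
By Rule 1, if two adjacent arguments of $H_\pi$ do not attack themselves, then both lie outside $U\cup Z$.
So a cycle (O1) avoids $U$, and the instances of Lemma~\ref{lem:O1} are available in $\CC$.

In cases (O2) and (O3), the arguments $x$ and $x'$ lie outside $U\cup Z$ for the same reason.
Build $F_G$ from walks in the dependency graph of $H_\pi$, but make a guard self-attacking exactly when its original is self-attacking in $H$.
Then merge all copies of each argument of $U\cup Z$ into one.
The result is typed by $H$ and has at most one copy of each member of $U$, so it is available in $\CC$.

We check that the proof of Lemma~\ref{lem:O23} still applies.
A guard is never a copy of a member of $Z$, because all arguments adjacent to $Z$ attack themselves in $H_\pi$.
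A link is never a copy of a member of $U\setminus U_0$.
So links are merged only with links, and guards only with guards.
By Rule 2, the only attacker of $y\in U\setminus U_0$ in $H_\pi$, other than $y$ itself, is $f(y)\in Z$.
Hence a guard copying $y$ is always followed in its chain by a link copying $f(y)$, and these links are merged as well.
Thus no guard gains an attacker, and (C1) and (C2) remain true.
Every attack is still an attack of one of the two chains, an attack between $V^a$ and $V^b$, or a self-attack of a guard.
These are the only properties used in Lemma~\ref{lem:O23}, and we conclude as for Theorem~\ref{thm:main}\,(ii).
\end{proof}

\begin{corollary}\label{cor:distance}
The preferred extensions of frameworks that become symmetric after deleting at most one argument can be listed in incremental quadratic time.
For at most two arguments, there is no output-polynomial algorithm unless $\PNP$.
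\end{corollary}

\begin{proof}
The pairs $(F,U)$ in which $|U|\leq q$ and $U$ meets every one-way attack form a $q$-typed class.
Let $q=1$.
If $U=\emptyset$, there are no dependency arcs.
If $U=U_0=\{e\}$, every dependency arc of $F_\pi$ starts at $e$.
If $U=\{e\}$ and $U_0=\emptyset$, every dependency arc of $F_\pi$ ends at $f(e)$.
In all cases the dependency graph is acyclic, so $F_\pi$ is unobstructed.

For $q=2$, take $H_2$ from Example~\ref{ex:obstructed} with $U=\{e,t\}$, $U_0=\{e\}$ and $f(t)=e$.
The two rules only add self-attacks to $t$ and $y$, so $a\mut b$ remains an obstruction (O2).
\end{proof}

\section{Conclusion and further works}

For classes closed under deletion and duplication, and assuming $\mathsf{FPT}\neq\mathsf{W}[1]$, preferred extensions can be listed in output-polynomial time exactly when three obstructions are absent.
Circular defense alone does no harm.
The problem becomes hard when arguments without self-attacks form a one-way cycle, or when a circular argument is in a mutual attack with another circular argument or with an argument on which it depends.

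Two finer questions remain open.
On the tractable side, we do not know exactly which typed classes admit polynomial delay. Ordered frameworks do, and under SETH the frameworks typed by $H_0$ do not.
Our general algorithm also stores all its outputs, and we do not know whether polynomial space suffices for output-polynomial time.
On the hard side, it would be interesting to determine which obstructed classes have a quasi-polynomial algorithm, as $\mathcal{Q}$ does.

Finally, one may drop duplication altogether.
A classification of all classes closed under deletion would have to include bounded treewidth and the absence of even cycles, which are tractable for reasons unrelated to the obstructions studied here.

\end{document}
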